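\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}

\title{Grenander functionals near the uniform density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hat f_n$ be the Grenander estimator of a decreasing density $f$ on $[0,1]$. By central limit theorems of Groeneboom and Pyke, Mukherjee and Sen, and Groeneboom, the recentered functional $\int h(\hat f_n)$ estimates $\int h(f)$ with an error of order $\sqrt{\log n}/n$ if $f$ is uniform. We determine how much of this precision any estimator can keep near the uniform density. For $h\in C^3(0,\infty)$ with $h''(1)\ne0$ and all $1\le r\le n$, we find the exact order of the minimax error over the decreasing densities with values in a fixed interval $[1/M,M]$ and with $n\int(f-1)^2\le r$. There are four regimes. For $r=\log n$ the error is of order $(\log n)^{2/3}/n$, and the parametric order $\sqrt r/n$ is regained at $r=(\log n)^{8/5}$. One estimator attains the bound for all $r\ge\sqrt{\log n}$. If $h$ is also bounded near zero, the central limit theorem holds uniformly over these neighborhoods if and only if $r\to0$, and no deterministic centering makes $\int h(\hat f_n)$ rate optimal when $1\ll r\ll(\log n)^4$.
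\end{abstract}

\noindent{\small {\bf AMS subject classifications:} Primary 62G05; secondary 62C20, 62E20.\\
{\bf Keywords:} Grenander estimator, integral functionals, minimax lower bound, entropy, Poissonization.}

\section{Introduction}
\label{sec:intro}

Let $X_1,\dots,X_n$ be a sample from a nonincreasing density $f$ on $[0,1]$. The Grenander estimator $\hat f_n$ maximizes the likelihood over all such densities. It is found by differentiating, from the left, the least concave majorant $\hat F_n$ of the empirical distribution function; see \cite{Grenander,GJ}. It gives a plug-in estimator $\mu(h,\hat f_n)$ of
\[
\mu(h,f)=\int_0^1h(f(x))\,dx .
\]
For a fixed bounded $f$ and a smooth $h$, Mukherjee and Sen \cite{MS} showed that $\sqrt n\{\mu(h,\hat f_n)-\mu(h,f)\}$ is asymptotically normal with the efficient variance
\[
s^2(f)=\var_f h'(f(X_1)).
\]
The entropy was treated earlier in \cite{Jankowski}. At the uniform density $s^2(f)$ vanishes and the convergence is much faster. Put $L=\log n$ and, for a sample from $f$,
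\[
Y_n(f)=\frac{2n}{h''(1)}\bigl\{\mu(h,\hat f_n)-\mu(h,f)\bigr\}-L .
\]

\begin{theorem}[Theorem 1.2 in \cite{G19}]
\label{th:known}
Let $h$ be analytic on $\{\operatorname{Re}z>0\}$, with $h''(1)\neq0$, and with $h(1-it)=O(t^2)$ and $h''(1-it)=O(1)$ as $|t|\to\infty$. Then, for the uniform density $f=1$,
\begin{equation}
\label{clt}
Y_n(1)/\sqrt{3L}\dto N(0,1).
\end{equation}
\end{theorem}

The case $h(y)=(y-1)^2$, which is the only one used in our proofs, goes back to Groeneboom and Pyke \cite{GP}. A version for $h\in C^4([0,\infty))$ is in \cite{MS}.

So, once a known bias is removed, the Grenander functional has an error of order $\sqrt L/n$ at one density. We ask how far from that density such precision can be maintained, by this or any other estimator. Fix $M>1$, let $\cF$ be the set of nonincreasing densities on $[0,1]$ with $1/M\le f\le M$, and define
\[
R_n(f)=n\int_0^1\{f(x)-1\}^2\,dx,\qquad \cF_n(r)=\{f\in\cF:R_n(f)\le r\}.
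\]

Earlier work suggests an answer. For a Gaussian vector in $\mathbb R^d$ with identity covariance, whose mean has squared length at most $r$, the minimax error in estimating this squared length is of order $\min(r,\sqrt d+\sqrt r)$; see Corollary 1 in \cite{CCT}. The mean and variance in (\ref{clt}) point to an effective dimension $d\asymp L$. So does the theorem of Wei, Wainwright and Guntuboyina \cite{WWG} that the squared minimax radius for testing a constant against a monotone Gaussian mean in $\mathbb R^n$ is of order $\sqrt{\log n}$. A related factor for discrete monotone distributions appears in \cite{AJOS}. One would therefore expect the error $\min(r,\sqrt L+\sqrt r)/n$, and in particular the precision of Theorem \ref{th:known} on all of $\cF_n(L)$. We show that this is impossible throughout the range $L^{1/2}\ll r\ll L^{8/5}$, and we find the correct rate.

\begin{condition}
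\label{cond}
The function $h:(0,\infty)\to\mathbb R$ is three times continuously differentiable, and $h''(1)\ne0$.
\end{condition}

This covers all functions in Theorem \ref{th:known} that are real on $(0,\infty)$. Throughout, $c$ and $C$ are positive constants depending only on $h$ and $M$, and ``large $n$'' in Theorems \ref{th:lower} and \ref{th:upper} means $n\ge n_0(h,M)$. Let
\[
\sigma_n(r)=\min\bigl\{(rL)^{1/3},(rL^2)^{2/9}\bigr\},\qquad
\rho_n(r)=\max\bigl\{\sqrt r,\ r\wedge\sigma_n(r)\bigr\}.
\]
Written out,
\begin{equation}
\label{rho}
\rho_n(r)=
\begin{cases}
r, & 1\le r\le L^{1/2},\\
r^{1/3}L^{1/3}, & L^{1/2}\le r\le L,\\
r^{2/9}L^{4/9}, & L\le r\le L^{8/5},\\
r^{1/2}, & L^{8/5}\le r\le n.
\end{cases}
\end{equation}
Our main result is the following lower bound.

\begin{theorem}
\label{th:lower}
Let $h$ satisfy Condition \ref{cond}. For large $n$, every $r\in[1,n]$ and every estimator $T_n$, there is an $f\in\cF$ with $cr\le R_n(f)\le r$ and
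\[
\Pr\nolimits_f\bigl\{n|T_n-\mu(h,f)|\ge c\rho_n(r)\bigr\}\ge\tfrac14 .
\]
\end{theorem}

The first line of (\ref{rho}) is the density analogue of the testing bound in \cite{WWG}, and the last line is the usual parametric bound. The two middle lines appear to be new. The bound is attained. We write $\P_n$ for the empirical measure and $P$ for the law of $X_1$.

\begin{theorem}
\label{th:upper}
Let $h$ satisfy Condition \ref{cond}. There is an estimator $\hat\mu_n$, whose definition involves only $h$ and $M$, such that for large $n$ and all $f\in\cF$, with $R=R_n(f)$,
\[
n\,\E_f\bigl|\hat\mu_n-\mu(h,f)-(\P_n-P)h'(f)\bigr|
\le C\bigl\{\sigma_n(R\vee\sqrt L)+(1+R)^{1/3}\log(2+R)\bigr\}.
\]
\end{theorem}

\begin{corollary}
\label{cor}
Let $h$ satisfy Condition \ref{cond}.
\begin{enumerate}
\item[(i)] For large $n$, uniformly in $1\le r\le n$,
\[
\inf_{T_n}\sup_{f\in\cF_n(r)}\E_f|T_n-\mu(h,f)|\asymp\rho_n(r)/n .
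\]
This order is attained by the constant $h(1)$ if $r\le\sqrt L$, and by $\hat\mu_n$ if $r\ge\sqrt L$.
\item[(ii)] Suppose that $h''$ has no zero in $[1/M,M]$. If $f_n\in\cF$ and $R_n(f_n)/L^{8/5}\to\infty$, then, for samples from $f_n$,
\[
\sqrt n\{\hat\mu_n-\mu(h,f_n)\}/s(f_n)\dto N(0,1).
\]
If $r_n\to\infty$ and $r_n=o(L^{8/5})$, then for every sequence of estimators $T_n$ there are $f_n\in\cF$ with $R_n(f_n)\asymp r_n$ for which $\sqrt n\{T_n-\mu(h,f_n)\}/s(f_n)$ is not tight.
\end{enumerate}
\end{corollary}

The Grenander functional itself loses its precision much sooner. Since $\hat f_n$ vanishes beyond the largest observation, we now need $h$ to be defined at zero. Let
\[
\beta_n(r)=\min\bigl\{(rL)^{1/2},(rL^2)^{1/3}\bigr\}.
\]

\begin{theorem}
\label{th:plugin}
Let $h$ satisfy Condition \ref{cond} and be defined and bounded on $[0,1]$.
\begin{enumerate}
\item[(i)] We have $Y_n(f_n)/\sqrt{3L}\dto N(0,1)$ for every sequence $f_n\in\cF_n(r_n)$ if and only if $r_n\to0$.
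\item[(ii)] If $r_n\to\infty$ and $r_n=o(L^4)$, then, for all constants $a_n$,
\[
\sup_{f\in\cF_n(r_n)}\Pr\nolimits_f\bigl\{n|\mu(h,\hat f_n)-a_n-\mu(h,f)|\ge c\beta_n(r_n)\bigr\}\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

In the whole range of part (ii) we have $\beta_n(r_n)/\rho_n(r_n)\to\infty$. For the two examples in \cite{G19} the results read as follows.

\begin{example}
Let $h(y)=(y-1)^2$ and $r=\log n$. By (\ref{clt}), this radius corresponds to the distance between the uniform density and its own Grenander estimator. The best possible error on $\cF_n(r)$ is of order $(\log n)^{2/3}/n$. The worst error of the recentered Grenander functional is at least of order $(\log n)/n$, which is also achieved by ignoring the data.

Some upper bound on $f$ is needed in Corollary \ref{cor}. Mixing the uniform density with a very narrow spike of mass $n^{-2}$ at the origin can give $R_n(f)$ any positive value, while it changes the law of the sample by at most $1/n$ in total variation.
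\end{example}

\begin{example}
Let $h(y)=y\log y$, with $h(0)=0$. All the results above apply. Within $\cF$, the entropy can be estimated efficiently when $\int(f-1)^2$ is of larger order than $(\log n)^{8/5}/n$, and the exponent $8/5$ cannot be lowered. The plug-in estimator misses the parametric order on every neighborhood $\cF_n(r)$ with $1\ll r\ll(\log n)^4$.
\end{example}

The lower bound comes from splitting the jumps of a decreasing step function. Replacing a jump by two half jumps at relative distance $\e$ preserves monotonicity and mass, and changes the squared norm by an amount of order $\e$. If the location of the jump is random, the $\chi^2$-divergence between the two situations is only of order $\e^3$. We prove this for one jump in Section \ref{sec:jump}, and in Section \ref{sec:lower} we spread many jumps over a number of scales of order $\log n$. Sections \ref{sec:upper} and \ref{sec:plugin} contain the proofs of Theorems \ref{th:upper} and \ref{th:plugin}.

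Several of the tools are standard. The comparison of two mixtures is described in \cite{Tsybakov}, Section 2.7.4. Estimation of integral functionals by sample splitting and $U$-statistics goes back to \cite{BR,Laurent}, and \cite{CL} showed that a data-driven choice of coefficients can improve on quadratic estimators. We count dyadic intervals in the manner of \cite{BS}, and we bound the local error of $\hat f_n$ by a martingale argument of the kind used for isotonic regression in \cite{Zhang}.

Since $f$ and $\hat f_n$ integrate to one, we may add an affine function to $h$ and multiply $h$ by a nonzero constant. In all proofs we therefore assume that
\begin{equation}
\label{normal}
h(y)=(y-1)^2+g(y),\qquad |g^{(j)}(y)|\le C|y-1|^{3-j}\quad(j=0,1,2;\ 1/M\le y\le M).
\end{equation}

\section{A single jump}
\label{sec:jump}

For $0<\e\le1/4$ and $s\in\mathbb R$, define
\[
\theta^0_s=e^{-s/2}1_{(0,e^s]},\qquad
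\theta^1_s=\tfrac12e^{-s/2}\bigl\{1_{(0,(1-\e)e^s]}+1_{(0,(1+\e)e^s]}\bigr\}.
\]
Both functions are nonincreasing on $(0,\infty)$, and
\begin{equation}
\label{moments}
\int\theta^k_s=e^{s/2},\qquad \int(\theta_s^k)^2=1-\tfrac12k\e,\qquad k=0,1.
\end{equation}
We write $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, and $\chi^2(Q',Q)=\int(dQ'/dQ-1)^2\,dQ$. Recall that $1+\chi^2$ is multiplicative over products, and that the total variation distance is at most $\frac12\sqrt{\chi^2}$.

\begin{lemma}
\label{lem:jump}
Let $\ell\ge1$ and $b\ge2e^\ell$, and let $\nu,\delta>0$ satisfy $a=\delta^2/\nu\le2$. Let $\Pi$ and $\Pi^k_s$ be the laws of Poisson processes on $(0,b]$ with intensities $\nu$ and $\nu+\delta\theta_s^k$, and put
\[
Q^k=\frac12\Pi+\frac1{2\ell}\int_0^\ell\Pi_s^k\,ds,\qquad k=0,1.
\]
Then $\chi^2(Q^1,Q^0)\le C_0\e^3/\ell$, where $C_0$ is an absolute constant.
\end{lemma}

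\begin{proof}
The likelihood ratio $\Lambda_s^k=d\Pi_s^k/d\Pi$ equals $\exp\{-\delta\int\theta_s^k\}\prod_x\{1+\delta\theta_s^k(x)/\nu\}$, where $x$ runs through the points of the process. The generating functional of the Poisson process gives
\[
\E_\Pi\,\Lambda_s^j\Lambda_t^k=\exp\{a\langle\theta_s^j,\theta_t^k\rangle\}=\exp\{a\langle\theta_0^j,\theta_{t-s}^k\rangle\}.
\]
Since $dQ^0/d\Pi\ge1/2$, it follows that
\begin{equation}
\label{chi}
\chi^2(Q^1,Q^0)\le\frac1{2\ell^2}\int_{-\ell}^{\ell}(\ell-|t|)D(t)\,dt,\qquad
D(t)=\sum_{j,k=0}^1(-1)^{j+k}\exp\{a\langle\theta_0^j,\theta_t^k\rangle\}.
\end{equation}

The function $D$ is even. If $t\ge3\e$, then $(1-\e)e^t\ge1+\e$, so $\theta_t^k=e^{-t/2}$ on the support of $\theta_0^j$. By (\ref{moments}) the four inner products are then equal. Hence, with $\psi_t=\theta_t^0-\theta_t^1$, both $D(t)$ and $\langle\psi_0,\psi_t\rangle$ vanish for $|t|\ge3\e$.

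For $|t|\le3\e$ each of the four inner products is $1+O(\e)$. Expanding the exponential around $a$ gives
\[
D(t)=ae^a\langle\psi_0,\psi_t\rangle+O(\e^2)=O(\e).
\]
The leading term nearly cancels when it is integrated. Indeed, $\psi_t(x)=e^{-t/2}\psi_0(xe^{-t})$ and $\psi_0=\frac12(1_{(1-\e,1]}-1_{(1,1+\e]})$, so the substitution $y=xe^{-t}$ yields
\[
\int_{\mathbb R}\langle\psi_0,\psi_t\rangle\,dt=\Bigl(\int\psi_0(y)y^{-1/2}\,dy\Bigr)^2
=\bigl(2-\sqrt{1-\e}-\sqrt{1+\e}\bigr)^2=O(\e^4).
\]
Thus $\int D(t)\,dt=O(\e^3)$. Also $\int|tD(t)|\,dt=O(\e^3)$, and (\ref{chi}) gives the result.
\end{proof}

\section{Lower bound for estimators of $\int h(f(x))\,dx$}
\label{sec:lower}

Let $N$ be an integer with $1\le N\le L^2$, and put
\begin{equation}
\label{grid}
\tau=\frac L{8N},\qquad \ell=\tau\vee1,\qquad x_i=n^{-1/4}e^{i\tau}\quad(0\le i\le N),
\end{equation}
so that $x_N=n^{-1/8}$. For $0\le i<N$, let
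\[
I_i=(x_i,x_{i+1}],\qquad w_i=\tfrac16(\tau\wedge1)x_i,\qquad \delta_i=(nw_i)^{-1/2}.
\]
Considering $\tau\le1$ and $\tau\ge1$ separately, one sees that $|I_i|\ge2e^\ell w_i$.

We define two priors, indexed by $k=0,1$. Let $\xi_i$ be Bernoulli$(1/2)$ and let $s_i$ be uniform on $[0,\ell]$, all independent. With $0<\e\le1/4$ as in Section \ref{sec:jump}, set
\[
\phi_0=\sum_{i<N}\delta_i1_{[0,x_i]},\qquad
\vartheta_i(x)=\delta_i\,\theta^k_{s_i}\Bigl(\frac{x-x_i}{w_i}\Bigr),\qquad
\phi=\phi_0+\sum_{i<N}\xi_i\vartheta_i,\qquad f_\phi=\frac{1+\phi}{1+\int\phi}\,.
\]
The fixed staircase $\phi_0$ leaves room for the random jumps, so that these can be chosen independently without violating monotonicity.

\begin{lemma}
\label{lem:prior}
Let $E_N=N+N^3/L^2$. There is a constant $C_1\ge1$ such that the following holds for large $n$, uniformly in $N$, $\e$ and $k$.
\begin{enumerate}
\item[(i)] For all values of the $\xi_i$ and $s_i$, we have $f_\phi\in\cF$ and $E_N/C_1\le R_n(f_\phi)\le C_1E_N$. Uniformly in these values,
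\[
\|f_\phi-1\|_\infty=o(n^{-1/3}),\qquad n\mu(h,f_\phi)=n\int\phi^2+o(1).
\]
\item[(ii)] Under prior $k$, the variable $n\int\phi^2$ has variance at most $CE_N$ and a mean $m_k$, where $m_0-m_1=N\e/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\vartheta_i$ vanishes outside $I_i$, and on $I_i$ it is nonincreasing with values in $[0,\delta_i]$. On $I_i$ we therefore have $\sum_{j>i}\delta_j\le\phi\le\sum_{j\ge i}\delta_j$, and $\phi$ is nonincreasing on $[0,1]$. Moreover,
\[
\|f_\phi-1\|_\infty\le\|\phi\|_\infty\le N\delta_0\le CN^{3/2}n^{-3/8}=o(n^{-1/3}).
\]
So $f_\phi\in\cF$, and $n\int g(f_\phi)=o(1)$ by (\ref{normal}). Since $N\tau=L/8\ge1$,
\[
n\int\phi_0^2=\frac6{\tau\wedge1}\sum_{i,j<N}e^{-|i-j|\tau/2}\asymp\frac N{(\tau\wedge1)^2}\asymp E_N .
\]
As $\phi\ge\phi_0$ and $n\int(\phi-\phi_0)^2\le N$, also $n\int\phi^2\asymp E_N\le2L^4$. The Cauchy--Schwarz inequality gives $(\int\phi)^2\le n^{-1/8}\int\phi^2$. Hence
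\[
R_n(f_\phi)=n\,\frac{\int\phi^2-(\int\phi)^2}{(1+\int\phi)^2}=n\int\phi^2+o(1),
\]
which proves (i). By (\ref{moments}),
\[
n\int\phi^2=n\int\phi_0^2+\sum_{i<N}\xi_i\Bigl\{2n\int\phi_0\vartheta_i+1-\tfrac12k\e\Bigr\}.
\]
The summands are independent. Because $\phi_0$ is constant on $I_i$, the quantity $n\int\phi_0\vartheta_i$ does not depend on $k$. Its square is at most $n\int_{I_i}\phi_0^2$. This proves (ii).
\end{proof}

\begin{lemma}
\label{lem:tv}
If $C_0N\e^3/\ell\le1/8$ and $n$ is large, the laws of $(X_1,\dots,X_n)$ under the two priors are at total variation distance at most $1/4$.
\end{lemma}

\begin{proof}
Given $\phi$, consider a Poisson process on $[0,1]$ with intensity $2n(1+\phi)$. Under either prior, its restrictions to the intervals $I_i$ and to the rest of $[0,1]$ are independent, and the law of the last restriction does not depend on $k$. In the coordinate $(x-x_i)/w_i$, the restriction to $I_i$ has the law $Q^k$ of Lemma \ref{lem:jump}, with
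\[
\nu=2nw_i\Bigl(1+\sum_{j>i}\delta_j\Bigr),\qquad\delta=2\sqrt{nw_i}.
\]
Here $\delta^2/\nu\le2$. The two laws of the process are therefore at distance at most $\frac12(e^{1/8}-1)^{1/2}<1/5$.

Given $\phi$, the process has at least $n$ points with probability at least $1-2/n$. On that event, $n$ of its points, drawn at random without replacement, form a sample from $f_\phi$. This operation does not involve $\phi$, so the distance in the lemma is at most $1/5+4/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We first prove the statement with $\sqrt r$ in place of $\rho_n(r)$. Let $p_t=1+t(1_{[0,1/2]}-1_{(1/2,1]})$, so that $R_n(p_t)=nt^2$. By (\ref{normal}) there is a $t_0\in(0,1/4]$ such that $p_t\in\cF$ and $\frac d{dt}\mu(h,p_t)\ge t$ for $0\le t\le t_0$. Take $t=t_0\sqrt{r/n}$ and $t'=t-t_0/(2\sqrt n)\ge t/2$. Then
\[
n\{\mu(h,p_t)-\mu(h,p_{t'})\}\ge\tfrac14t_0^2\sqrt r .
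\]
The $\chi^2$-divergence between $p_t$ and $p_{t'}$ is at most $2(t-t')^2\le1/(8n)$, so the laws of the two samples are at distance at most $1/4$. Under one of the two densities, $T_n$ thus errs by at least half the difference with probability at least $1/4$.

It remains to treat the case $\rho_n(r)>K\sqrt r$, where $K\ge1$ is a large constant, chosen below. Then $K^2<r<L^{8/5}$ and $\rho_n(r)=r\wedge\sigma_n(r)$. Let
\begin{equation}
\label{N}
N=\Bigl\lfloor\frac1{2C_1}\min\bigl\{r,(rL^2)^{1/3}\bigr\}\Bigr\rfloor,\qquad
\e=\min\Bigl\{\frac14,\Bigl(\frac{\ell}{8C_0N}\Bigr)^{1/3}\Bigr\}.
\end{equation}
For large $K$ and $n$ we have $1\le N\le L^2$, and Lemma \ref{lem:prior} gives $cr\le R_n(f_\phi)\le r$. If $r\le L$, then $N\asymp r$ and $\ell\asymp L/r$. If $r\ge L$, then $N\asymp(rL^2)^{1/3}$ and $\ell\asymp1$. In both cases
\[
\Delta:=m_0-m_1=\tfrac14N\e\ge c\min\{N,N^{2/3}\ell^{1/3}\}\ge c_2\rho_n(r)\ge c_2K\sqrt r,
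\]
where $c_2>0$ does not depend on $K$. By Lemma \ref{lem:prior} and Chebyshev's inequality, we can fix $K$ so that, for large $n$, the event $|n\mu(h,f_\phi)-m_k|\le\Delta/4$ has probability at least $7/8$ under prior $k$.

Suppose that $\Pr_f\{n|T_n-\mu(h,f)|\ge\Delta/4\}<1/4$ for every density $f=f_\phi$ arising under either prior. The test that selects the $m_k$ nearest to $nT_n$ then has two error probabilities below $3/8$. By Lemma \ref{lem:tv} their sum is at least $3/4$, a contradiction.
\end{proof}

\section{An estimator that attains the bound}
\label{sec:upper}

Let $f\in\cF$ and $R=R_n(f)$. We split the sample into three subsamples whose sizes differ by at most one. In accordance with (\ref{normal}), we estimate $R$ and $\int g(f)$ separately.

Let $J=\lceil\log_2n\rceil$. We partition $(0,1]$ into the \emph{blocks} $(2^{-j-1},2^{-j}]$ and $(1-2^{-j},1-2^{-j-1}]$, $1\le j<J$, and two \emph{end intervals} of length $2^{-J}\le1/n$. There are at most $CL$ blocks $B$, and each has $n|B|\ge1/2$. A \emph{cell of depth $d\ge0$} is one of the $2^d$ equal subintervals of a block.

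Let $B^*$ be the interval concentric with $B$ and twice as long. If $I\subset B$ is a cell of depth $d\ge1$, its translates $I^{\pm}=I\pm|I|$ lie in $B^*$. We write $\bar f_I$ for the average of $f$ over $I$ and $\osc(I)$ for its oscillation on $I$, and define
\[
v_B=\sqrt{n|B|}\,\osc(B^*),\qquad z_I=\sqrt{n|I|}\,\bigl(\bar f_{I^-}-\bar f_{I^+}\bigr).
\]
By monotonicity, $\bar f_{I^+}\le f\le\bar f_{I^-}$ on $I$. Hence
\begin{equation}
\label{z}
\sqrt{n|I|}\,\osc(I)\le z_I\le M\sqrt{n|I|}.
\end{equation}
The oscillation on a cell is thus bounded by a linear functional of $f$, which can be estimated.

Let $S_0$ be the set of $L_2$-normalized indicators of the blocks and end intervals. Together with the Haar functions of all dyadic subintervals of the blocks and end intervals, these form an orthonormal basis of $L_2[0,1]$. For a basis function $e$, put $\alpha_e=\sqrt n\langle f-1,e\rangle$, so that $R=\sum_e\alpha_e^2$. Let $R_0=\sum_{e\in S_0}\alpha_e^2$. The two end intervals together contribute at most $2M^2$ to $R$.

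\begin{lemma}
\label{lem:haar}
\begin{enumerate}
\item[(i)] $\sum_Bv_B^2\le CR$, and $R_0\le R\le4R_0+2M^2$.
\item[(ii)] The sum of $z_I$ over the cells $I\subset B$ of depth $d\ge1$ is at most $2^{1-d/2}v_B$.
\item[(iii)] Let $I$ be a cell of depth $d\ge0$, and let $p\ge0$. The sum of $\alpha_e^2$ over the Haar functions of the $2^p$ cells of depth $d+p$ in $I$ is at most $2^{-p}n|I|\osc(I)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B=(b,2b]$, then $\osc(B^*)\le|f(x)-1|+|f(y)-1|$ for $x\in(b/4,b/2]$ and $y\in(5b/2,11b/4]$. Squaring and integrating gives $v_B^2\le8n\int_{b/4}^{11b/4}(f-1)^2$. These intervals have bounded overlap, and the blocks in the right half are handled by reflection. This gives the first bound.

On a block $B$, the function $f$ lies between its averages over the two adjacent intervals of the partition, and these have length at least $|B|/2$. So $n\int_B(f-1)^2$ is at most twice the sum of the two corresponding terms of $R_0$. Summing over $B$ completes the proof of (i).

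The sum in (ii) telescopes. For (iii), the Haar function of a cell $I'$ has $|\alpha_e|\le\sqrt{n|I'|}\osc(I')$, and the oscillations of $f$ on the subcells add up to at most $\osc(I)$.
\end{proof}

For a finite nonempty set $S$ of basis functions and a subsample $X_1,\dots,X_m$ with empirical measure $\P_m$, define
\[
\hat R(S)=\frac n{m(m-1)}\sum_{i\ne j}\sum_{e\in S}\Bigl\{e(X_i)-\int e\Bigr\}\Bigl\{e(X_j)-\int e\Bigr\},
\qquad b(S)=\sum_{e\notin S}\alpha_e^2 .
\]

\begin{lemma}
\label{lem:U}
We have $\E\hat R(S)=R-b(S)$, $\var\hat R(S)\le C(R+|S|)$, and
\[
\E\bigl|\hat R(S)-R-2n(\P_m-P)f\bigr|\le C\bigl\{b(S)+\sqrt{|S|}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $f_S$ be the projection of $f-1$ on the span of $S$. Hoeffding's decomposition reads
\[
\hat R(S)=R-b(S)+2n(\P_m-P)f_S+W,
\]
where $W/n$ is the $U$-statistic whose kernel is $\sum_{e\in S}e(x)e(y)$, centered in both variables. Since $f\le M$, we have $\E W^2\le2n^2M^2|S|/\{m(m-1)\}\le C|S|$. For $u\in L_2[0,1]$, the variance of $n(\P_m-P)u$ is at most $Cn\int u^2$. Apply this to $u=f_S$ and to $u=f-1-f_S$, and use $\sqrt{b(S)}\le b(S)+1$.
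\end{proof}

\begin{lemma}
\label{lem:select}
For each $r\ge\sqrt L$ one can construct, from one subsample, a finite set $S_r\supset S_0$ such that, for all $f\in\cF$,
\[
\E\bigl\{b(S_r)+\sqrt{|S_r|}\bigr\}\le C\sigma_n(r)(1+R/r).
\]
\end{lemma}

\begin{proof}
Suppose first that $r\le L$, and define $p\ge0$ by $2^p\le(r^2/L)^{1/3}<2^{p+1}$. Add to $S_0$ the Haar functions of all cells of depth less than $p$. Then $|S_r|\le CL2^p\le C(rL)^{2/3}$. Lemma \ref{lem:haar} gives $b(S_r)\le C(1+2^{-p}R)$. Since $2^{-p}r\le2(rL)^{1/3}$, the claim follows.

Now let $r>L$ and $N=(rL^2)^{1/3}$, so that $\sigma_n(r)=N^{2/3}$. Define $q\ge1$ and $p\ge0$ by
\[
2^{q-1}\le N/L<2^q,\qquad 2^p\le N^{1/3}<2^{p+1}.
\]
Let $Z_I=\sqrt{n/|I|}\{\P_m(I^-)-\P_m(I^+)\}$. Then $\E Z_I=z_I$, and the binomial fourth moment gives $\E(Z_I-z_I)^4\le C$ if $n|I|\ge1$. We \emph{mark} a cell $I$ of depth $q+l$, $l\ge0$, if
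\[
n|I|\ge1\quad\text{and}\quad Z_I>\lambda_l:=2^{l/3}.
\]
Add to $S_0$ the Haar functions of all cells of depth less than $q+p$. For each marked cell, also add the Haar functions of its $2^p$ subcells that lie $p$ levels deeper.

We have
\begin{equation}
\label{mark}
\Pr\{I\text{ is marked}\}\le2z_I+C\lambda_l^{-4},\qquad
z_I^2\Pr\{I\text{ is not marked}\}\le C\lambda_lz_I .
\end{equation}
The first bound is trivial if $z_I\ge\lambda_l/2$, and follows from the fourth moment bound otherwise. The second is trivial if $z_I\le2M\lambda_l$. Otherwise $z_I\ge1$, we have $n|I|\ge1$ by (\ref{z}), and the probability is at most $\Pr\{|Z_I-z_I|\ge z_I/2\}\le Cz_I^{-4}$.

There are at most $CN2^l$ cells of depth $q+l$. By Lemma \ref{lem:haar} and the Cauchy--Schwarz inequality, the sum of their $z_I$ is at most
\[
C2^{-(q+l)/2}\sqrt{LR}\le C2^{-l/2}N\sqrt{R/r}.
\]
The first bound in (\ref{mark}) now gives
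\[
\E|S_r|\le C2^pN\Bigl\{1+\sum_{l\ge0}\bigl(2^{-l/2}\sqrt{R/r}+2^{-l/3}\bigr)\Bigr\}\le CN^{4/3}\bigl(1+\sqrt{R/r}\bigr).
\]
An omitted Haar function either lives in an end interval or lies $p$ levels below an unmarked cell of depth at least $q$. So Lemma \ref{lem:haar}(iii), (\ref{z}) and the second bound in (\ref{mark}) give
\[
\E\,b(S_r)\le2M^2+C2^{-p}N\sqrt{R/r}\sum_{l\ge0}2^{-l/6}\le CN^{2/3}\bigl(1+\sqrt{R/r}\bigr).\qedhere
\]
\end{proof}

For the term $\int g(f)$ we use a pilot estimator. Let $\tilde f$ be the Grenander estimator $\hat f_m$ of $m$ observations, $n/4\le m\le n$, truncated to the range $[1/M,M]$. For a random variable $V$ we write $\|V\|_4=(\E V^4)^{1/4}$.

\begin{lemma}
\label{lem:pilot}
If $I$ is a cell of depth at least one and $x\in I$, then
\begin{equation}
\label{point}
\|\tilde f(x)-f(x)\|_4\le(z_I+C)/\sqrt{n|I|}.
\end{equation}
Moreover,
\[
A:=n\,\E\int\bigl(|f-1|+|\tilde f-f|\bigr)(\tilde f-f)^2\le C(1+R)^{1/3}\log(2+R).
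\]
\end{lemma}

\begin{proof}
In (\ref{point}) we may assume that $n|I|\ge1$. Let $u$ be the left endpoint of $I^-$. The characterization of $\hat f_m$ as the slope of a concave majorant and the monotonicity of $f$ give
\[
\hat f_m(x)\le\sup_{v\ge x}\frac{\P_m(u,v]}{v-u}\le\bar f_{I^-}\sup_{v\ge u+|I|}\frac{\P_m(u,v]}{P(u,v]}\,.
\]
The last ratio is a reverse martingale in $v$ with mean one. By Doob's inequality, its maximal deviation from one has $4$-norm at most $\frac43\|\P_m(I^-)/P(I^-)-1\|_4\le C/\sqrt{n|I|}$. Similarly, if $w$ is the right endpoint of $I^+$,
\[
\hat f_m(x)\ge\bar f_{I^+}\inf_{v\le w-|I|}\frac{\P_m(v,w]}{P(v,w]}\,,
\]
and the same bound applies to this ratio. Since $\bar f_{I^+}\le f(x)\le\bar f_{I^-}$ and truncation can only reduce the error, (\ref{point}) follows.

The end intervals contribute at most $C$ to $A$. Let $x$ belong to a block $B$. By monotonicity, $|f-1|\ge|f(x)-1|$ on $[0,x]$ or on $[x,1]$. Hence $|f(x)-1|\le\{R/(n|B|)\}^{1/2}$. Combining this with (\ref{point}) at depth one, where $z_I\le C\sqrt R$, we get
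\[
|f(x)-1|+\|\tilde f(x)-f(x)\|_4\le C\omega_B,\qquad\omega_B=1\wedge\Bigl(\frac{1+R}{n|B|}\Bigr)^{1/2}.
\]
The lengths of the blocks are geometric, so $\sum_B\omega_B\le C\log(2+R)$.

Let $I(x)$ be the largest cell of depth at least one that contains $x$ and has $z_I\le M$. It exists by (\ref{z}), and these cells partition $B$. Each of them has depth one or has a parent with $z_I>1$. By Lemma \ref{lem:haar} their number, which equals $\int_B|I(x)|^{-1}dx$, is at most
\[
2+2\sum_{d\ge1}\min\{2^d,2^{1-d/2}v_B\}\le C(1+v_B^{2/3})\le C(1+R)^{1/3}.
\]
By (\ref{point}), $n\|\tilde f(x)-f(x)\|_4^2\le C/|I(x)|$. The Cauchy--Schwarz inequality now shows that $B$ contributes at most $C\omega_B(1+R)^{1/3}$ to $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
From the first subsample compute $\hat r=\sqrt L+\hat R(S_0)_+$. From the second compute $S_{\hat r}$ and $\tilde f$. From the third, with size $m$ and empirical measure $\P_m$, compute $\hat R(S_{\hat r})$ and
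\[
G=\int g(\tilde f)+\P_m\,g'(\tilde f)-\int g'(\tilde f)\tilde f .
\]
Lemmas \ref{lem:U} and \ref{lem:select}, applied conditionally, give
\begin{equation}
\label{quad}
\E\bigl|\hat R(S_{\hat r})-R-2n(\P_m-P)f\bigr|\le C\,\E\bigl\{\sigma_n(\hat r)(1+R/\hat r)\bigr\}.
\end{equation}
Put $r=R\vee\sqrt L$. Lemma \ref{lem:U} gives $\E\hat r\le Cr$. The function $\sigma_n$ is concave and increasing, with $\sigma_n(0)=0$, so $\E\sigma_n(\hat r)\le C\sigma_n(r)$. This also controls the term $\sigma_n(\hat r)R/\hat r$ on the event $\hat r\ge R/16$.

The event $\hat r<R/16$ can occur only if $R>16\sqrt L$. For large $n$ we then have $R_0\ge R/8$ by Lemma \ref{lem:haar}, so the event has probability at most $C(R+L)/R^2$ by Chebyshev's inequality. Since $\hat r\ge\sqrt L$, we have $\sigma_n(\hat r)\le\hat r$. The contribution of the event to $\E\{\sigma_n(\hat r)R/\hat r\}$ is therefore at most $C(1+L/R)\le C\sqrt L\le C\sigma_n(r)$. So (\ref{quad}) is at most $C\sigma_n(r)$.

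Next,
\[
G-\int g(f)-(\P_m-P)g'(f)=(\P_m-P)\{g'(\tilde f)-g'(f)\}-\int\bigl\{g(f)-g(\tilde f)-g'(\tilde f)(f-\tilde f)\bigr\}.
\]
Between $f(x)$ and $\tilde f(x)$, the function $|g''|$ is at most $C\{|f(x)-1|+|\tilde f(x)-f(x)|\}\le C$. Hence the two terms on the right have expected absolute values at most $C\sqrt A/n$ and $CA/n$.

Since $h'(f)=2(f-1)+g'(f)$, Lemma \ref{lem:pilot} now shows that $\hat R(S_{\hat r})/n+G$ satisfies the inequality of the theorem with $\P_m$ in place of $\P_n$. Let $\hat\mu_n$ be the average of the three estimators obtained by permuting the subsamples cyclically, with weights $m/n$. The same average of the three measures $\P_m$ is $\P_n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By (\ref{normal}), $n|\mu(h,f)-h(1)|\le CR$ and $ns^2(f)\le CR$. The latter gives $n\E|(\P_n-P)h'(f)|\le C\sqrt R$. Part (i) now follows from Theorems \ref{th:lower} and \ref{th:upper}.

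If $h''$ has no zero in $[1/M,M]$, then
\[
ns^2(f)=\frac n2\iint\{h'(f(x))-h'(f(y))\}^2f(x)f(y)\,dx\,dy\asymp R .
\]
When $R/L^{8/5}\to\infty$, the bound in Theorem \ref{th:upper} is $o(\sqrt R)$. The sum $n(\P_n-P)h'(f_n)$ has bounded terms and a variance tending to infinity, so Lindeberg's theorem applies. The last assertion follows from Theorem \ref{th:lower}, because $\rho_n(r_n)/\sqrt{r_n}\to\infty$ in the stated range.
\end{proof}

\section{The behavior of $\int h(\hat f_n(x))\,dx$}
\label{sec:plugin}

In this section $h$ is also bounded on $[0,1]$. We first reduce the problem to the quadratic case.

\begin{lemma}
\label{lem:reduce}
If $f_n\in\cF$ and $\|f_n-1\|_\infty\le n^{-1/3}$, then
\[
Y_n(f_n)=n\int\hat f_n^2-n\int f_n^2-L+O_p(1).
\]
\end{lemma}

\begin{proof}
We have $n\int g(f_n)=O(1)$, and must show that $n\int g(\hat f_n)=O_p(1)$. The maximal inequality for reverse martingales gives $\hat f_n(0+)\le M\sup_v\P_n(0,v]/P(0,v]=O_p(1)$. Let $\tilde f$ be the truncation of $\hat f_n$ to $[1/M,M]$. On the event $\hat f_n(0+)\le K$ we have $|g(\hat f_n)|\le C_K|\tilde f-1|^3$, because $g$ is bounded on $[0,K]$ and $|\tilde f-1|\ge1-1/M$ wherever $\tilde f\ne\hat f_n$. By (\ref{point}) at depth one, $\|\tilde f(x)-1\|_4\le3n^{-1/3}+C(n|B|)^{-1/2}$ for $x$ in a block $B$. Hence
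\[
n\,\E\int|\tilde f-1|^3\le C+C\sum_B(n|B|)^{-1/2}\le C.\qedhere
\]
\end{proof}

In particular, (\ref{clt}) for the quadratic functional implies (\ref{clt}) for our $h$. To compare two densities, we let $U_1,\dots,U_n$ be a uniform sample and realize a sample with distribution function $F$ as $X_i=F^{-1}(U_i)$.

\begin{lemma}
\label{lem:shift}
If $\inf r_n>0$ and $r_n=o(L^4)$, there are $f_n\in\cF_n(r_n)$ such that
\[
\Pr\bigl\{Y_n(f_n)\ge Y_n(1)+c\beta_n(r_n)\bigr\}\longrightarrow1.
\]
\end{lemma}

\begin{proof}
We use two facts. First, $\hat F_n$ dominates the empirical distribution function and agrees with it at $1$. So $\P_nu\le\int u\hat f_n$ for every bounded nonincreasing $u$, and therefore
\begin{equation}
\label{var}
\int\hat f_n^2\ge2\,\P_nu-\int u^2 .
\end{equation}

Second, consider the grid (\ref{grid}), with $N\to\infty$ and $N\le L^2$. Let $A_0,\dots,A_{N-1}$ be either the intervals $I_i$ or, if $\tau\ge1$, the intervals $[0,x_i]$. For samples from densities that tend uniformly to one, put
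\[
\zeta_i=\sqrt{n/|A_i|}\,(\P_n-P)(A_i),\qquad\kappa_i=\min\{(\zeta_i)_+,1\},\qquad V=\sum_{i<N}\kappa_i^2 .
\]
Then
\begin{equation}
\label{V}
\Pr\{V\ge N/10\}\longrightarrow1.
\end{equation}
Indeed, $\min_in|A_i|\to\infty$ and $\max_i|A_i|\to0$, so the $\zeta_i$ are asymptotically standard normal, uniformly in $i$. Thus $\E V\ge\sum_i\Pr\{\zeta_i\ge1\}\ge0.15N$ for large $n$. Let $H=\sum_i(n|A_i|)^{-1/2}1_{A_i}$. Moving one observation from $x$ to $x'$ changes $V$ by at most $2H(x)+2H(x')$. The Efron--Stein inequality gives $\var V\le Cn\int H^2\le CN$ for both choices of the $A_i$, and (\ref{V}) follows.

Let $K\ge1$ be a constant so large that the integer $N$ in (\ref{N}) is at least $40L$ whenever $r\ge KL$. We treat the indices $n$ in the following two cases separately.

\emph{Case 1: $r_n\ge KL$.} Take $N$ as in (\ref{N}) with $r=r_n$, and take $f_n=f_{\phi_0}$ and $A_i=I_i$. By Lemma \ref{lem:prior}, $f_n\in\cF_n(r_n)$ and Lemma \ref{lem:reduce} applies. The density $f_n$ is constant on $I_i$, and at $x_i$ it drops by $\delta_i/(1+\int\phi_0)\ge(n|I_i|)^{-1/2}$. Hence
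\[
u=f_n+\sum_{i<N}(n|I_i|)^{-1/2}\kappa_i1_{I_i}
\]
is nonincreasing, and (\ref{var}) gives
\[
n\int\hat f_n^2-n\int f_n^2\ge2n(\P_n-P)f_n+\sum_{i<N}(2\kappa_i\zeta_i-\kappa_i^2)\ge V+O_p(\sqrt{r_n}).
\]
We have $\sqrt{r_n}=o(N)$ because $r_n=o(L^4)$. Also $L\le N/40$ and $Y_n(1)=o_p(N)$. By (\ref{V}), $Y_n(f_n)-Y_n(1)\ge N/20$ with probability tending to one. Since $N\asymp\beta_n(r_n)$, this is the claim.

\emph{Case 2: $r_n<KL$.} Take $N=\lfloor L/8\rfloor$, so that $\tau\ge1$. Let $A_i=[0,x_i]$, and compute the $\zeta_i$ from the uniform sample. With a small constant $\eta_0>0$, put
\[
\eta=\eta_0\sqrt{r_n/L},\qquad\gamma=\eta\sum_{i<N}(nx_i)^{-1/2}\bigl(1_{[0,x_i]}-x_i\bigr).
\]
Then $\gamma$ is nonincreasing, $\int\gamma=0$, $\|\gamma\|_\infty=O(n^{-3/8})$ and $n\int\gamma^2\le C\eta^2L$. Define $F$ by $F^{-1}(t)=\int_0^t(1-\gamma)$. For large $n$ its density $f_n=1/(1-\gamma\circ F)$ satisfies the assumptions of Lemma \ref{lem:reduce}, and
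\[
R_n(f_n)=n\int\frac{\gamma^2}{1-\gamma}\le C\eta^2L\le r_n
\]
if $\eta_0$ is small.

Let $\hat f_n^0$ be the Grenander estimator of the uniform sample, and take $u=\hat f_n^0\circ F$ in (\ref{var}). On each interval of constancy, $\hat f_n^0$ integrates to the empirical mass of that interval, so $\P_nu=\int(\hat f_n^0)^2$. Also $\int u^2=\int(\hat f_n^0)^2(1-\gamma)$. Hence
\[
n\int\hat f_n^2\ge n\int(\hat f_n^0)^2+2n\int\gamma\,(\hat f_n^0-1)+n\int\gamma\,(\hat f_n^0-1)^2 .
\]
The last term is $O_p(n^{-3/8}L)$. The concave majorant $\hat F_n^0$ of the uniform sample lies above both the empirical distribution function and the diagonal. Therefore
\[
n\int\gamma\,(\hat f_n^0-1)=\eta\sum_{i<N}\sqrt{n/x_i}\,\{\hat F_n^0(x_i)-x_i\}\ge\eta\sum_{i<N}(\zeta_i)_+\ge\eta V .
\]
Lemma \ref{lem:reduce} now gives $Y_n(f_n)-Y_n(1)\ge2\eta V-C\eta^2L+O_p(1)$. We have $\eta\le\eta_0\sqrt K$ and $\eta L\to\infty$. For small $\eta_0$, (\ref{V}) shows that the right side exceeds $\eta L/100=\eta_0\sqrt{r_nL}/100$ with probability tending to one.
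\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plugin}]
(i) Let $r_n\to0$ and $f_n\in\cF_n(r_n)$. The $\chi^2$-divergence of a sample from $f_n$ with respect to a uniform sample is at most $e^{r_n}-1\to0$, and $n\{\mu(h,f_n)-h(1)\}\to0$. So (\ref{clt}) carries over to $f_n$.

If instead $r_n\ge r_0>0$ along a subsequence, apply Lemma \ref{lem:shift} with the constant radius $r_0$. Since $\beta_n(r_0)=\sqrt{r_0L}$ for large $n$, we get $\liminf\Pr\{Y_n(f_n)>0\}>1/2$ along the subsequence. This excludes a standard normal limit.

(ii) Here $Y_n(1)=O_p(\sqrt L)=o_p(\beta_n(r_n))$. For the densities of Lemma \ref{lem:shift} we thus have $Y_n(f_n)\ge\frac12c\beta_n(r_n)$ with probability tending to one. The error in the statement is $|Y_n(f)-(na_n-L)|$. Take $f=1$ if $na_n-L\ge\frac14c\beta_n(r_n)$, and $f=f_n$ otherwise. The error then exceeds $\frac15c\beta_n(r_n)$ with probability tending to one.
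\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For smooth $h$ with $h''(1)\neq0$, and for decreasing densities with values in $[1/M,M]$, we found the order (\ref{rho}) of the minimax error for $\int h(f)$ on the neighborhoods $\cF_n(r)$, $1\le r\le n$. The precision $\sqrt{\log n}/n$ in the theorems of \cite{GP,MS,G19} is available uniformly only when $r=O(\sqrt{\log n})$, and there the constant $h(1)$ already achieves it. Beyond that radius, and up to $r=(\log n)^{8/5}$, the rate is set by the difficulty of telling one jump from two nearby half jumps at an unknown place.

The results give orders of magnitude, and we have not determined the minimax constants. For the Grenander functional we proved only a lower bound on the error, which shows that it is not rate optimal when $1\ll r\ll(\log n)^4$.

\end{document}
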